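# Fixed Budget-Balanced Incentives Without Transient Losses in Noncooperative Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who are promised a gain at equilibrium may still lose on the way there. Yan, Ye, Ishii, and Hayakawa recently determined the social welfare attainable by budget-balanced incentives that are individually rational at a Pareto-efficient steady state. This paper determines how far that guarantee extends to the whole trajectory. We consider twice continuously differentiable payoffs whose sum is strictly concave and has a maximizer, time-invariant incentives, and pseudo-gradient agents who start at the baseline. For three or more agents and any target with positive utilitarian surplus, we construct one incentive that makes the target a Pareto-efficient Nash equilibrium and steers the agents to it while no payoff ever decreases. It works for all constant sensitivities, with no bound on their ratios. If the surplus is zero and the target is not the baseline, transient losses are unavoidable under arbitrarily small uncertainty about the sensitivities. We also show that the positive result fails for two agents, and that it fails if the sensitivities can change even once.

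## I. Introduction

A regulator who relies on voluntary participation must keep the agents satisfied while they adjust to a new policy. When agents follow pseudo-gradient dynamics [2] with unknown sensitivities, the regulator knows neither the path of this adjustment nor its duration. A guarantee about the steady state then says little about payoffs at any given time.

Yan, Ye, Ishii, and Hayakawa [1] studied incentives that balance the budget, create a Pareto-efficient Nash equilibrium, and are individually rational in the limit. For $n\ge3$ agents, their optimal target maximizes social welfare subject only to a nonnegative utilitarian surplus. They also observed an *agent priority paradox*: unequal welfare weights can drive this surplus to zero.

They describe their notion as a steady-state version of the Pareto-improving mechanisms of Yan and Hayakawa [3]. That work is the closest predecessor of ours. It gives sufficient conditions, under a sustainable budget constraint, for Pareto-improving convergence to a weighted welfare maximum. Monotone payoffs are also classical in planning theory [4], [5], where the planner moves the state directly. Recent work on adaptive incentives [6] and internal transfers [7] addresses convergence and equilibrium outcomes. To our knowledge, the targets reachable without transient losses have not been characterized.

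We therefore ask whether one tax schedule, announced once and balanced at every state, can lead the agents to the target of [1] without ever lowering anyone's payoff. Under Assumption 1 below, and for agents starting at the baseline, the answer is as follows.

1. For $n\ge3$ and unknown constant sensitivities, a target other than the baseline is attainable exactly when its surplus is positive (Theorem 1). Monotone payoffs thus cost no welfare outside the priority paradox. Inside it, the optimum can be approached but not attained, unless it is the baseline itself.
2. For two agents with separable total payoff, the attainable targets form two edges of a rectangle (Theorem 2). This excludes the optimal target of [1, Example 1].
3. Suppose that the sensitivities may change once. Then in every connected R&D network game with $n\ge3$, the optimal target of [1] is unattainable for all nonuniform weights that give a strictly concave welfare function (Theorem 3).

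The main difficulty is that some agents must move in directions that reduce the total payoff. Another agent has to make up for this at the same moment, however fast or slow the two are. We let one agent lead, let a second track the leader, and slow the leader when the lag grows. A third agent, who stays at rest, balances the budget.

Confining a tracking error is an idea from funnel control [8]. Balancing through a third party goes back to Groves and Ledyard [9] and Holmström [10]. The new estimate is a bound on the two agents' speed ratio that is independent of their sensitivities and compatible with exact budget balance.

Section II formulates the problem. Section III characterizes the attainable targets. Section IV treats R&D networks, and Section V concludes.

*Notations.* We write $\mathbb R_+$ for the positive reals, $e_i$ for the standard basis vectors, $\mathbf 1$ for the vector of ones, and $\nabla_j=\partial/\partial x_j$. Vector inequalities and $x_+=\max\{x,0\}$ are componentwise.

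## II. Noncooperative Systems and Problem Formulation

### A. System Description

Agent $i\in\mathcal I=\{1,\dots,n\}$ controls $x_i\in\mathbb R$ and has payoff $f_i(x)$. Let $U=\sum_if_i$ be the utilitarian welfare, and let $g=\nabla U$.

**Assumption 1.** Each $f_i$ is $C^2$, and $U$ is strictly concave with a maximizer $x^{\rm u}$.

In particular, the superlevel sets of $U$ are compact. A *fixed incentive* is a $C^2$ map $y:\mathbb R^n\to\mathbb R^n$ with $\sum_iy_i\equiv0$. The effective payoffs $V=f+y$ define a game $\mathcal G(V)$, in which the agents follow

$$\dot x_i=\beta_iv_i(x),\qquad v_i:=\nabla_iV_i,\qquad i\in\mathcal I. \tag{1}$$

The regulator knows $f$ but not the sensitivities $\beta\in\mathbb R_+^n$. These are constant until Section IV.

A state is a Nash equilibrium if no agent gains by changing only its own coordinate. It is Pareto efficient if no state is at least as good for all agents and better for one.

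### B. Problem Statement

Fix a baseline $x_{\rm bs}$, such as the unregulated Nash equilibrium. The *surplus* of $x$ is $U(x)-U(x_{\rm bs})$. Let $\mathcal X$ be the compact set of states with nonnegative surplus.

**Definition 1.** A fixed incentive *attains $\hat x$ without loss* at $\beta$ if $\hat x$ is a Pareto-efficient Nash equilibrium of $\mathcal G(V)$, the solution of (1) from $x_{\rm bs}$ converges to $\hat x$, and

$$V_i(x(t))\ge f_i(x_{\rm bs}),\qquad i\in\mathcal I,\quad t\ge0. \tag{2}$$

It attains $\hat x$ *monotonically* if, in addition, every $V_i(x(t))$ is nondecreasing.

Individual rationality in [1] is the limit of (2) as $t\to\infty$.

*Problem.* Identify the targets that one fixed incentive attains monotonically for all $\beta\in\mathbb R_+^n$.

## III. Attaining Target States Without Transient Losses

### A. Necessity of a Positive Surplus

**Proposition 1.** Under Assumption 1, suppose that a fixed incentive attains $\hat x\ne x_{\rm bs}$ without loss for all $\beta$ in a nonempty open set. Then $U(\hat x)>U(x_{\rm bs})$.

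**Proof.** By (2), $V(\hat x)\ge f(x_{\rm bs})$, so the surplus is nonnegative. Suppose that it is zero. Then $V(\hat x)=f(x_{\rm bs})\le V(x(t))$, and Pareto efficiency forces $V(x(t))=V(\hat x)$ for all $t$. Differentiating at $t=0$ gives

$$\sum_j\beta_j\,v_j(x_{\rm bs})\,\nabla_jV_i(x_{\rm bs})=0$$

on an open set of $\beta$. The coefficient of $\beta_i$ is $v_i(x_{\rm bs})^2$, so it vanishes for every $i$. Hence $x(t)\equiv x_{\rm bs}$, a contradiction. $\square$

### B. Steering Between Welfare Levels

In Sections III-B and III-C, let $n\ge3$ and let Assumption 1 hold.

Call a $C^2$ map $V:\mathbb R^n\to\mathbb R^n$ a *split* if $\sum_iV_i-U$ is constant. Additive constants affect neither the dynamics nor the equilibrium properties. A split therefore yields the fixed incentive

$$y=V-V(x_{\rm bs})+f(x_{\rm bs})-f. \tag{3}$$

We first note that the agents' shares of $U$ can be changed while the state barely moves.

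**Lemma 1.** Let $V=\Phi(U)$ on an open set, where $\Phi'$ takes values among the probability vectors. Suppose that $|g_j|\ge\kappa>0$ there whenever $\Phi_j'(U)>0$. Then, along trajectories in this set, all payoffs are nondecreasing and

$$\dot U\ge\kappa^2\min_j\beta_j,\qquad \|\dot x\|\le\dot U/\kappa .$$

**Proof.** We have $\dot x_j=\beta_j\Phi_j'g_j$. Thus $\dot U=\sum_j\beta_j\Phi_j'g_j^2=\sum_j|g_j||\dot x_j|$ and $\dot V_i=\Phi_i'\dot U$. $\square$

For $p\ne x^{\rm u}$, let $\pi(p)$ be the uniform probability vector on $\{j:g_j(p)\ne0\}$. A split is *standard at $p$* if $V-\pi(p)U$ is constant on $\{|U-U(p)|<\tau\}$ for some $\tau>0$.

**Definition 2.** Let $U(p)<U(q)<U(x^{\rm u})$. We write $p\rightsquigarrow q$ if, for every $\varepsilon>0$, there are $\delta>0$ and a split, standard at $p$ and $q$, with the following property. For every $\beta$, each trajectory starting on the level $U(p)$ within $\delta$ of $p$ reaches the level $U(q)$ in finite time. It first does so within $\varepsilon$ of $q$, and all payoffs are nondecreasing until then.

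This relation is transitive. If $p\rightsquigarrow q\rightsquigarrow q'$, take the $\delta$ of the second split as the $\varepsilon$ of the first. Use the first split on $\{U\le U(q)\}$ and the second on $\{U\ge U(q)\}$. After adding a constant vector, they agree near the common level.

The next lemma is the core of the construction.

**Lemma 2.** Suppose that $q-p$ has at most two nonzero coordinates, and that for some $i$

$$g_i(x)(q_i-p_i)>0,\qquad g(x)^{\mathsf T}(q-p)>0,\qquad x\in[p,q].$$

Then $p\rightsquigarrow q$.

**Proof.** Relabel, translate, and reflect the coordinates so that $i=1$, $p=0$, and $q=Le_1+L'e_2$ with $L>0$ and $L'\ge0$. Write $x=(s,z,\tilde x)$ with $\tilde x\in\mathbb R^{n-2}$.

If $L'=0$, take $V=Ue_1$. Only agent 1 moves, parallel to $[p,q]$, and it remains only to change the shares at the two ends as in Step 6. Assume now that $L'>0$.

*Step 1: Construction.* For small $a>0$, put

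$$b=L-a,\qquad m=\frac{L'}{b-a},\qquad \bar\gamma(s)=\min\{L',\,m(s-a)_+\}.$$

The path $(s,\bar\gamma(s),0)$, $-a\le s\le L+a$, passes through $p$ and $q$. On $[p,q]$, the expression $g_1+rg_2$ is positive at $r=0$ and at $r=L'/L$. We can therefore fix $a,\kappa,\Delta>0$ such that, in a neighborhood of the path,

$$g_1+rg_2\ge\kappa,\qquad 0\le r\le\bar m:=m+\Delta. \tag{4}$$

In particular, $u(s):=U(s,\bar\gamma(s),0)$ increases with slope at least $\kappa$.

We next choose a small $\ell>0$, and afterwards small $\nu>0$ and $0<\rho\le\min\{1,m\}\ell$. The constants in $O(\ell)$ do not depend on $\nu$, $\rho$, or $\beta$. Let $J=[a-2\ell,b+2\ell]$, and take smooth functions as follows.

- $\gamma$ is concave and nondecreasing. It equals $m(s-a)$ for $s\le b-\ell$ and $L'$ for $s\ge b+\ell$.
- $\chi$ is nonincreasing. It equals $1$ for $s\le b+\ell$ and $0$ for $s\ge b+2\ell$.
- $\eta$ is nondecreasing, with $\eta'=0$ off $J$ and $\eta'\ge2\ell$ on $[a-\ell,b+\ell]$.
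- $\psi$ satisfies $0\le\psi'\le1$, with $\psi'=1$ on $[u(\frac{2a}3),u(L-\frac{2a}3)]$ and $\psi'=0$ off $[u(\frac a3),u(L-\frac a3)]$.

Define the lag $h=\gamma(s)-z$, and put

$$\zeta(h)=\frac{2\ell}{m}\,\frac{h_+^2}{h_+^2+\ell^2},\qquad E(h)=\int_0^h\zeta,\qquad T=U(s,z,0)-\ell(s+z)+E(h).$$

The function $E$ is $C^2$. Our split is

$$V_2=\nu[\eta(s)-\chi(s)E(h)],\qquad V_3=\psi(T),\qquad V_1=U-V_2-V_3, \tag{5}$$

with $V_k=0$ for $k>3$. We study it on the compact tube

$$\mathcal T=\{-a\le s\le L+a,\ \ |z-\bar\gamma(s)|\le(m+3)\ell,\ \ z\ge-m\ell,\ \ \|\tilde x\|\le\rho\}.$$

On $\mathcal T$, both $U$ and $T$ equal $u(s)+O(\ell)$. Take $\ell\le\min\{1,\kappa\}$ so small that, on $\mathcal T$, (4) holds, $h\le1$, and $\psi'(T)=1$ whenever $s\in J$. On $\mathcal T$ we also have $0\le\gamma'\zeta\le2\ell$, and $\gamma'\zeta=0$ unless $a-\ell<s<b+\ell$.

*Step 2: The vector field.* Agents $k\ge3$ do not move, since $V_k$ does not depend on $x_k$. Agent 2 has

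$$v_2=\nu\chi(s)\zeta(h)\ge0.$$

Put $R=U(x)-U(s,z,0)-V_2$. As $\nu,\rho\to0$, its first and second derivatives in $(s,z)$ tend to zero uniformly on $\mathcal T$. Fix $\nu$ and $\rho$ so that

$$|R_s|,\,|R_z|\le\ell/2,\qquad |R_{ss}|+\bar m|R_{sz}|<\Delta\ell^3/2. \tag{6}$$

For $s\notin J$, we have $v_2=0$ and

$$v_1=(1-\psi')g_1+\psi'\cdot(\ell+R_s)\ge\ell/2.$$

For $s\in J$, we have $V_1=\ell(s+z)-E(h)+R+{\rm const}$, so

$$v_1=\ell-\gamma'\zeta+R_s,\qquad \nabla_2V_1=\ell+\zeta+R_z>0. \tag{7}$$

Since $\chi=1$ wherever $\gamma'>0$, it follows throughout $\mathcal T$ that

$$v_2=0\ \Longrightarrow\ v_1\ge\ell/2. \tag{8}$$

*Step 3: A speed bound for all sensitivities.* Let $\|x(0)\|<\rho$. We claim that, while the trajectory is in $\mathcal T$,

$$0\le\dot z<\bar m\,\dot s. \tag{9}$$

By (8), this holds whenever $v_2=0$, and in particular initially. At a first time of failure, we would thus have $\dot z=\bar m\dot s>0$, $s\in{\rm int}\,J$, $h>0$, and $\chi>0$.

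Near that time, parametrize the trajectory by $s$. The ratio

$$r=\frac{dz}{ds}=\frac{\beta_2v_2}{\beta_1v_1}$$

reaches $\bar m$ from below, so $dr/ds\ge0$. The constant $\beta_2/\beta_1$ disappears from its logarithmic derivative:

$$v_1\frac{d\ln r}{ds}=v_1\frac{\chi'}{\chi}+\gamma''\zeta+\frac{\zeta'}{\zeta}\,(v_1+\gamma'\zeta)(\gamma'-\bar m)-R_{ss}-\bar mR_{sz}.$$

The first two terms are nonpositive. In the third,

$$\frac{\zeta'}\zeta=\frac{2\ell^2}{h(h^2+\ell^2)}\ge\ell^2,\qquad v_1+\gamma'\zeta\ge\frac\ell2,\qquad\gamma'-\bar m\le-\Delta.$$

By (6), $dr/ds<0$. This contradiction proves (9).

*Step 4: Confinement and progress.* The coordinate $z$ increases only while $z<\gamma(s)$, and $\gamma(s)$ is nondecreasing in time. Hence $-\rho<z\le\bar\gamma(s)+\ell$.

For $s\in J$ with $s\le b-\ell$, the inequality $v_1>0$ and (7) give $m\zeta(h)<3\ell/2$. Therefore $h<2\ell$ there. Since $z$ never decreases, it follows that $z\ge\bar\gamma(s)-(m+2)\ell$ throughout. The trajectory can thus leave $\mathcal T$ only through $s=L+a$, where $U>U(q)$ for small $\ell$.

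It does leave in finite time. Indeed, $\max\{v_1,v_2\}$ has a positive minimum on $\mathcal T$ by (8), and both velocities are nonnegative by (9). Moreover, every point of $\mathcal T$ with $|U-U(q)|\le\ell$ lies within $O(\ell)$ of $q$.

*Step 5: Monotone payoffs.* By (7) and (9), $\dot V_1=v_1\dot s+(\nabla_2V_1)\dot z\ge0$, since $\dot z=0$ off $J$. Next, $\dot V_2\ge0$, because $v_2\ge0$ and

$$\nabla_1V_2=\nu(\eta'-\chi'E-\chi\gamma'\zeta)\ge0.$$

Finally, (4) and (9) give, for small $\ell$,

$$\frac{dT}{ds}=(g_1+rg_2)(s,z,0)-\ell(1+r)+\zeta\cdot(\gamma'-r)\ge\kappa-O(\ell)>0.$$

Thus $\dot V_3\ge0$.

*Step 6: The two ends.* For small $\ell$, both $V_2$ and $V_3$ are constant on $\mathcal T\cap\{U\le u(\frac a4)\}$ and on $\mathcal T\cap\{U\ge u(L-\frac a4)\}$. Using cutoff functions of $U$, give them these constant values on all of $\{U\le u(\frac a5)\}$ and $\{U\ge u(L-\frac a5)\}$. Keep $V_1=U-V_2-V_3$. Nothing changes on $\mathcal T$, and $V-Ue_1$ is now constant on each of the two sets.

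Now add a smooth vector function of $U$ that changes the shares, through convex combinations, as follows:

- from $\pi(p)$ to $e_1$ as $U$ runs over $[U(p)+\tau,U(p)+2\tau]$;
- from $e_1$ to $\pi(q)$ as $U$ runs over $[U(q)-2\tau,U(q)-\tau]$.

The added function has constant sum and is constant between these intervals. The resulting split is standard at $p$ and $q$.

By Lemma 1, each end layer is crossed monotonically and in finite time, with displacement $O(\tau)$ uniformly in $\beta$. Take $\delta=\rho/2$ and $\tau$ small. The trajectory then leaves the first layer within $\rho$ of $p$, follows Steps 2–5, and reaches the level $U(q)$ within $O(\ell)$ of $q$. Choosing $\ell$ small in terms of $\varepsilon$ finishes the proof. $\square$

**Lemma 3.** If $U(p)<U(q)<U(x^{\rm u})$, then $p\rightsquigarrow q$.

**Proof.** Every ray from $x^{\rm u}$ crosses each lower level of $U$ exactly once, and does so transversally. Turn the ray smoothly from the direction of $p$ to that of $q$, while raising the level linearly. The implicit function theorem gives a $C^1$ curve $c:[0,1]\to\mathbb R^n$ from $p$ to $q$ with $g(c)^{\mathsf T}c'=U(q)-U(p)$.

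Divide $[0,1]$ into $M$ equal intervals, with $M$ large. Each resulting chord, say from $o$ to $o+d$, satisfies $\|d\|=O(1/M)$ and $g(o)^{\mathsf T}d\ge\kappa_0/M$ for a fixed $\kappa_0>0$. Choose $i$ maximizing $|g_i(o)|$. This maximum is bounded away from zero on the curve.

For $j\ne i$, define $d^j=d_je_j+t_je_i$ by requiring

$$g(o)^{\mathsf T}d^j=\frac{g(o)^{\mathsf T}d}{n-1}.$$

Then $\sum_{j\ne i}d^j=d$ and $\|d^j\|=O(1/M)$. Replace the chord by these $n-1$ segments. For large $M$, uniform continuity of $g$ near the curve gives $g^{\mathsf T}d^j>0$ along each of them.

At every point of such a segment, some coordinate $k$ has $g_kd^j_k>0$. By compactness, the segment divides into finitely many pieces to which Lemma 2 applies. Transitivity completes the proof. $\square$

### C. Convergence to a Pareto-Efficient Nash Equilibrium

Lemma 3 brings the state close to any chosen point. The next split removes the remaining error.

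**Lemma 4.** For every $\hat x\ne x^{\rm u}$, there is a split $\hat V$ with the following properties.

(a) For each $x\ne\hat x$, some agent $i$ has $\hat V_i(x)<\hat V_i(\hat x)$. If $x$ differs from $\hat x$ in only one coordinate, this holds for the agent who controls it.

(b) Arbitrarily close to $\hat x$, there is a point $w$ with $g_j(w)\nabla_j\hat V_i(w)>0$ for all $i,j$. Moreover, for every $\beta$, all trajectories from a fixed neighborhood of $w$ converge to $\hat x$ with nondecreasing payoffs.

**Proof.** Translate and reflect so that $\hat x=0$, $U(0)=0$, and $\hat g:=g(0)\ge0$. Let $Z=\{j:\hat g_j=0\}$ and $N=\mathcal I\setminus Z$. Then $N\neq\emptyset$.

*Case 1: $Z=\emptyset$.* Choose $\mu>0$ with $n\mu>|\nabla_j\nabla_kU(0)|$ for all $j\ne k$. Set

$$P=\frac{U-\hat g^{\mathsf T}x}{n}+\mu\sum_{j<k}x_jx_k-\frac{n^2\mu}{2}\|x\|^2.$$

Its Hessian is negative definite, and $\nabla P(0)=0$. Furthermore,

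$$U-nP=\sum_j\Big(\hat g_jx_j+\frac{n^3\mu}{2}x_j^2\Big)+\sum_{j<k}(-n\mu x_jx_k).$$

Assign the $j$th term of the first sum to an agent outside $\{1,j\}$. Assign the $(j,k)$ term of the second sum to an agent outside $\{j,k\}$. Let $\hat V_i$ be $P$ plus the terms assigned to $i$.

Then $v=\nabla P$, and a unilateral deviator receives $P<0$. Also,

$$\hat V_1\le(n+1)\mu\sum_{j<k}|x_jx_k|-\frac{n^2\mu}2\|x\|^2\le-\frac\mu2\|x\|^2.$$

This proves (a).

For (b), we use a standard argument for cooperative systems [11]. Let $Q$ be an open cube centered at $0$ on which $\nabla^2P$ has positive off-diagonal entries and $\hat g_j+n^3\mu x_j>0$ for all $j$. The open set $\Omega=\{x\in Q:\nabla P(x)>0\}$ accumulates at $0$, since $\nabla P$ is a local diffeomorphism.

For $x\in\Omega$, write $\nabla P(x)=Hx$ with $H=\int_0^1\nabla^2P(tx)\,dt$. If $x_+\ne0$, then

$$0<x_+^{\mathsf T}Hx\le x_+^{\mathsf T}Hx_+<0,$$

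which is impossible. Hence $x\le0$ on $\Omega$. Every assigned term therefore has nonnegative partial derivatives there. It follows that $\nabla_j\hat V_i\ge v_j>0$, and summing over $i$ gives $g_j>0$.

Along a trajectory in $\Omega$, the inequality $\dot v_j\ge\beta_j(\nabla_j\nabla_jP)v_j$ keeps $v$ positive. The state increases and remains nonpositive, so it stays in $\Omega$. It converges to the only zero of $\nabla P$, namely $0$. Any $w\in\Omega$ satisfies (b).

*Case 2: $Z\ne\emptyset$.* Put $B=\exp(-U)\sum_{k\in N}x_k^2$, and define

$$\hat V_i=-x_i^2\exp(-U)\quad(i\in N),\qquad \hat V_i=\frac{U+B}{|Z|}\quad(i\in Z).$$

If $x_i\ne0$ for some $i\in N$, then agent $i$ loses. If $x\neq0$ and $x_N=0$, then $U(x)<\hat g^{\mathsf T}x=0$, and every agent in $Z$ loses. This proves (a).

The derivatives are

$$\nabla_j\hat V_i=\begin{cases}\exp(-U)\,(x_i^2g_j-2x_i1_{\{j=i\}}),&i\in N,\\[2pt] \big[(1-B)g_j+2\exp(-U)\,x_j1_{\{j\in N\}}\big]/|Z|,&i\in Z.\end{cases}$$

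Let $\Omega=\{x:U(x)>-\delta,\ -\delta<x_j<0\text{ for }j\in N\}$. This open set accumulates at $0$. As $\delta\to0$, its compact closure shrinks to $\{x_N=0,\ U\ge0\}=\{0\}$. For small $\delta$, every $\nabla_j\hat V_i$ is therefore a positive multiple of $g_j$ on $\Omega$, and $g_j>0$ for $j\in N$.

Consequently, all payoffs and $U$ are nondecreasing. Each $x_j$ with $j\in N$ increases without reaching the invariant hyperplane $x_j=0$. Thus $\Omega$ is forward invariant.

On $\overline\Omega$, the derivative $\dot U$ vanishes only where $x_N=0$ and $g_Z=0$, that is, at $0$. LaSalle's principle gives convergence. Finally, choose $w\in\Omega$ with all $g_j(w)\ne0$. Such points are dense, because $g_j$ is strictly decreasing in $x_j$. $\square$

### D. Characterization of Attainable Target States

**Theorem 1.** Let Assumption 1 hold, let $n\ge3$, and let $\hat x\ne x_{\rm bs}$. The following are equivalent.

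(i) $U(\hat x)>U(x_{\rm bs})$.

(ii) One fixed incentive attains $\hat x$ monotonically for all $\beta\in\mathbb R_+^n$, with $V_i(\hat x)>f_i(x_{\rm bs})$ for every $i$.

(iii) One fixed incentive attains $\hat x$ without loss for all $\beta$ in some nonempty open set.

**Proof.** Clearly (ii) implies (iii), and Proposition 1 shows that (iii) implies (i). Assume (i).

If $\hat x=x^{\rm u}$, the split $U\mathbf 1/n$ works, by LaSalle's principle on $\mathcal X$. Otherwise, take $\hat V$ and $w$ from Lemma 4 with $U(w)>U(x_{\rm bs})$. Every payoff increases strictly at $w$, so $\hat V(w)<\hat V(\hat x)$.

*Joining the splits.* Put $\sigma=U-U(w)$ and $V^0=\hat V(w)+\sigma\mathbf 1/n$. For small $\tau>0$, take a smooth nondecreasing function $\theta$ that equals $0$ for $\sigma\le\tau^2$, equals $1$ for $\sigma\ge\tau$, and satisfies $\sigma\theta'(\sigma)\le2/\ln(1/\tau)$. Then

$$V^1=V^0+\theta(\sigma)(\hat V-V^0)$$

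is a split that is standard at $w$.

Near $w$, the numbers ${\rm sgn}(g_j)\nabla_j\hat V_i$ are at least some $\kappa>0$. Averaging over $i$ gives the same bound for $V^0$. Consider the set

$$\mathcal C=\{x:\ 0\le\sigma\le\tau,\ \ \|x-w\|\le\tau^2+\sigma/\kappa\}.$$

On $\mathcal C$, we have $\|\hat V-V^0\|=O(\sigma)$ wherever $\theta'\ne0$. For small $\tau$, it follows that

$${\rm sgn}(g_j)\nabla_jV_i^1\ge\kappa-O\big(1/\ln(1/\tau)\big)\ge\kappa/2\quad\text{on }\mathcal C.$$

Hence all payoffs increase on $\mathcal C$, and $\dot U=\sum_j|g_j||\dot x_j|\ge\kappa\|\dot x\|$. A trajectory starting on $\{\sigma=0\}$ at distance less than $\tau^2$ from $w$ thus stays in $\mathcal C$ until it reaches $\sigma=\tau$, which it does in finite time. From then on $V^1=\hat V$, and Lemma 4(b) applies if $\tau$ is small.

By Lemma 3, $x_{\rm bs}\rightsquigarrow w$. Take the corresponding split with $\varepsilon=\tau^2/2$, add a constant vector, and join it to $V^1$ along $\{\sigma=0\}$. The resulting split $V^2$ equals $\hat V$ on $\{\sigma\ge\tau\}$. For every $\beta$, it leads from $x_{\rm bs}$ to $\hat x$ with nondecreasing payoffs.

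*Securing the equilibrium properties.* Let $\mathcal R\subset\mathcal X$ be the closure of the union, over all $\beta$, of the parts of these trajectories with $\sigma\le\tau$. By monotonicity, $V_i^2\le\max_{\mathcal C}\hat V_i<\hat V_i(\hat x)$ on $\mathcal R$ for small $\tau$. So the compact set $\mathcal R$ lies in the open set $G=\{x:V^2(x)<\hat V(\hat x)\}$.

Choose a smooth $\omega:\mathbb R^n\to[0,1]$ that is supported in $G$ and equals $1$ near $\mathcal R$. Set

$$V=\omega V^2+(1-\omega)\hat V.$$

This split equals $V^2$ near $\mathcal R$ and on $\{\sigma\ge\tau\}$, so the trajectories are unchanged. Also $V(\hat x)=\hat V(\hat x)$, and every inequality $\hat V_i(x)<\hat V_i(\hat x)$ remains true for $V$. By Lemma 4(a), $\hat x$ is a Pareto-efficient Nash equilibrium of $\mathcal G(V)$. Since $x_{\rm bs}\in\mathcal R$, every agent gains strictly. The incentive (3) satisfies (ii). $\square$

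Let $\mathcal W$ be a strictly concave social welfare function, and put

$$x^\circ=\arg\max_{x\in\mathcal X}\mathcal W(x). \tag{10}$$

This is the optimal target in [1, Theorem 1(a)].

**Corollary 1.** Let Assumption 1 hold, let $n\ge3$, and suppose that $x^\circ\ne x_{\rm bs}$. The supremum of $\mathcal W$ over targets attainable monotonically for all $\beta$ is $\mathcal W(x^\circ)$. It is achieved if and only if $x^\circ$ has positive surplus.

**Proof.** All attainable targets lie in $\mathcal X$. Since $\mathcal X$ is not a single point, strict concavity makes the states with positive surplus dense in it. The claims follow from Theorem 1 and the uniqueness of $x^\circ$. $\square$

**Remark 1.** In [1], the priority paradox means that nobody gains at the steady state. Proposition 1 shows that, under a fixed incentive, somebody must also lose on the way for some sensitivities in any open range.

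**Remark 2.** Our incentive depends on the baseline, and convergence is asserted only from there. Unlike the mechanism of [1], it is not linear-quadratic, it need not preserve concavity, and it may create other Nash equilibria. Our impossibility results concern fixed incentives and do not cover time-varying updating laws.

### E. Two-Agent Systems

For two agents, [1, Lemma 3] requires $g_1(\hat x)g_2(\hat x)=0$. Monotonicity adds a further obstruction, even when the sensitivities are known.

**Theorem 2.** Let Assumption 1 hold with $n=2$ and $U(x)=U_1(x_1)+U_2(x_2)$.

(a) Under any fixed incentive, the function

$$\Lambda_\beta(x)=\frac{|x_1-x_1^{\rm u}|}{\sqrt{\beta_1}}+\frac{|x_2-x_2^{\rm u}|}{\sqrt{\beta_2}}$$

is nonincreasing along every trajectory on which both payoffs are nondecreasing.

(b) Let $I_j$ be the closed interval between $x_{{\rm bs},j}$ and $x_j^{\rm u}$. One fixed incentive attains $\hat x$ monotonically for all $\beta$ if and only if

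$$\hat x\in(I_1\times\{x_2^{\rm u}\})\cup(\{x_1^{\rm u}\}\times I_2).$$

**Proof.** (a) Put $a_j=|\dot x_j|/\sqrt{\beta_j}$. The function $\Lambda_\beta(x(t))$ is locally Lipschitz, with derivative $-\sum_j{\rm sgn}(g_j\dot x_j)a_j$ almost everywhere. By symmetry, it suffices to consider $g_2\dot x_2<0$. Budget balance gives

$$0\le\dot V_1=v_1\dot x_1+(g_2-v_2)\dot x_2=a_1^2-a_2^2+g_2\dot x_2,$$

so $a_1>a_2$. Since $\dot U\ge0$, we also have $g_1\dot x_1>0$. Thus $\dot\Lambda_\beta=a_2-a_1<0$.

(b) Let $\hat x$ be attainable, and suppose that $\hat x_1\notin I_1$. At some time $t_0\ge0$, the coordinate $x_1$ equals the endpoint of $I_1$ nearest to $\hat x_1$. Applying (a) from that time gives

$${\rm dist}(\hat x_1,I_1)\le\sqrt{\beta_1/\beta_2}\;{\rm diam}\,\mathcal X.$$

This fails as $\beta_1/\beta_2\to0$. By symmetry, $\hat x\in I_1\times I_2$.

At a Nash equilibrium, the Jacobian of $V$ has determinant $-g_1g_2$. Pareto efficiency requires it to be singular. Hence $\hat x_j=x_j^{\rm u}$ for some $j$.

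Conversely, let $\hat x_1\in I_1$ and $\hat x_2=x_2^{\rm u}$. Take the split $V_1=\psi(x_1)$, $V_2=U-\psi(x_1)$. Here $\psi=U_1$ if $\hat x_1=x_1^{\rm u}$, and otherwise $\psi=-\varepsilon(x_1-\hat x_1)^2$ with $\varepsilon>0$ small.

The state converges to $\hat x$. Along the way $\psi'$ lies between $0$ and $g_1$, so both payoffs are nondecreasing. Any deviation with $x_1\ne\hat x_1$ hurts agent 1, and any other deviation hurts agent 2. Thus $\hat x$ is a Pareto-efficient Nash equilibrium. $\square$

**Example 1.** The game of [1, Example 1] has

$$f_1=-(x_1-4)^2-x_2^2+2x_1x_2,\qquad f_2=-(x_2-4)^2-2x_1x_2,$$

with $x_{\rm bs}=(4,0)$ and $\mathcal W=\frac23f_1+\frac13f_2$. Here $U=-(x_1-4)^2-2(x_2-2)^2-8$ is separable.

Maximizing $\mathcal W$ on $\{g_1g_2=0\}$ gives the optimal target of [1], namely $(5,2)$. It has surplus $7$ and welfare $2$. By Theorem 2(a), no fixed incentive attains it monotonically when $\beta_2>4\beta_1$, even if $\beta$ is known. For unrestricted $\beta$, the attainable set is $\{4\}\times[0,2]$, and the best welfare is $4/3$.

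## IV. Application to Networked Games of R&D Partnerships

Consider the networked game of [1, Section IV],

$$f_i(x)=-\tfrac12x_i^2+x_i\big(\alpha+\phi[Ax]_i\big). \tag{11}$$

Here $A$ is the adjacency matrix of a connected undirected graph on $n\ge3$ firms, $\alpha,\phi>0$, and $2\phi\lambda_{\max}(A)<1$. Assumption 1 holds, with $g(x)=\alpha\mathbf 1-x+2\phi Ax$. The baseline is the unregulated equilibrium $x_{\rm bs}=\alpha(I-\phi A)^{-1}\mathbf 1>0$, where $g(x_{\rm bs})=\phi Ax_{\rm bs}>0$.

Call a target *attainable under one change* if one fixed incentive attains it monotonically for every piecewise constant $\beta(t)\in\mathbb R_+^n$ with at most one jump. The next result identifies these targets up to the boundary of a polytope.

**Theorem 3.** Consider the game (11).

(a) If $\hat x$ is attainable under one change, then $\hat x\ge x_{\rm bs}$ and $g(\hat x)\ge0$.

(b) If $\hat x>x_{\rm bs}$ and $g(\hat x)>0$, then $\hat x$ is attainable under one change.

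(c) Let $\mathcal W=\sum_i\xi_if_i$ be strictly concave, with positive weights that are not all equal. Then the optimal target (10) is not attainable under one change.

**Proof.** (a) Follow a trajectory with constant $\beta$. At any of its points, the sensitivities may jump to any $\beta'\in\mathbb R_+^n$. Hence $\sum_j\beta_j'v_j\nabla_jV_i\ge0$ for all $\beta'$, and so $v_j\nabla_jV_i\ge0$ for all $i,j$. Summing over $i\ne j$ gives $v_j(g_j-v_j)\ge0$. Thus $v_j$ lies between $0$ and $g_j$.

As long as $g\ge0$, we therefore have $\dot x\ge0$ and

$$\dot g_j=-\dot x_j+2\phi[A\dot x]_j\ge-\beta_jg_j.$$

So $g$ stays positive and $x$ is nondecreasing. Letting $t\to\infty$ proves (a).

(b) Case 1 of Lemma 4 applies. Choose its point $w$ so that $w>x_{\rm bs}$. Since $g$ is affine, it is positive on $[x_{\rm bs},w]$. We can thus join $x_{\rm bs}$ to $w$ inside $\{g>0\}$ by finitely many steps, each of which increases one coordinate.

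These steps need only the case $L'=0$ of Lemma 2. That case, Lemma 1, Case 1 of Lemma 4, and the joining argument in Theorem 1 all hold unchanged for sensitivities with one jump. Define $\mathcal R$ as before, with the union taken over all such sensitivities. The proof of Theorem 1 then gives the claim.

(c) The state $x^{\rm u}$ has positive surplus, so Slater's condition holds in (10). Hence $\nabla\mathcal W+\lambda g=0$ at $x^\circ$ for some $\lambda\ge0$. Componentwise,

$$(\xi_j+\lambda)g_j(x^\circ)=-\phi\sum_kA_{jk}(\xi_k-\xi_j)x_k^\circ.$$

By connectivity, some firm $j$ of minimum weight has a neighbor of larger weight. If $x^\circ$ were attainable, (a) would give $x^\circ>0$. The identity would then give $g_j(x^\circ)<0$, contradicting (a). $\square$

**Example 2.** Take a triangle with $\alpha=1$, $\phi=1/10$, and $\xi=(1,1,2)/4$. Then $x_{\rm bs}=\frac54\mathbf 1$ and $x^\circ=(130,130,110)/71$. The surplus is

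$$\frac{12420}{5041}-\frac{75}{32}>0,$$

while $g_1(x^\circ)=g_2(x^\circ)=-11/71$. Firms 1 and 2 must therefore expand beyond the point where expansion raises total profit.

By Theorem 1, one fixed schedule achieves this with no firm's profit ever falling, for all constant sensitivities. By Theorem 3, none does so if the sensitivities may change once.

## V. Conclusion

We determined how far steady-state individual rationality extends to trajectories from the baseline under fixed, budget-balanced incentives. Under Assumption 1, with at least three agents and constant sensitivities, a positive surplus is necessary and sufficient for moving to a new Pareto-efficient Nash equilibrium with monotone payoffs. The priority paradox is exactly the case in which the optimal target of [1], if it differs from the baseline, cannot be reached in this way. Neither the third agent nor the constancy of the sensitivities can be dropped. We leave open whether the same targets are attainable with effective payoffs that are concave in each agent's own action.
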